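\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}

\title{Tight key length bounds for entropically secure encryption of positive Markov chains with unknown and changing statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2022, Ryabko showed that $O(\log n)$ key bits suffice for entropically secure encryption of $n$ letters of a stationary Markov chain with unknown statistics. His method, which is based on universal coding, gives the same order when the statistics change at a fixed number of unknown moments.

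We determine how far this can be improved for chains with a fixed alphabet and memory whose transition probabilities are bounded below by a positive constant and change at most $s$ times. For every fixed leakage $\epsilon\in(0,1)$, the shortest possible key has length $\Theta(\sqrt{\log\log n})$ if $s=1$, and $\Theta(\sqrt{\log n})$ if $s\ge2$ is fixed. For large $n$, all $1\le s\le n/4$ and all $\epsilon$ between $2^{-n/2}$ and a small constant, its length is $\Theta(s\min\{\sqrt L/\epsilon,L\}+\log(1/\epsilon))$, where $L=\log\log n$ for $s=1$ and $L=\log(n/s)$ otherwise.
\end{abstract}

\section{Introduction}

In 1949, Shannon \cite{sh} proved that a perfectly secret cipher needs a key at least as long as the entropy of the message. Russell and Wang \cite{rw}, and then Dodis and Smith \cite{ds}, found that much shorter keys suffice if the adversary Eve is allowed a small advantage in guessing functions of the message.

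The setting is the following. Alice and Bob share a uniformly distributed key $K\in\{0,1\}^k$, independent of the message $M\in\Lambda^n$. Alice sends a word $Y=E(M,K)$, which may also depend on her private random bits. Bob always recovers $M=D(Y,K)$ without error.

\begin{definition}[\cite{rw,ds,r2,r3}]\label{def}
A cipher is $\epsilon$-entropically secure for a distribution $\mu$ of $M$ if for every adversary $A$ there is a random word $\hat A$, independent of $M$, such that
\[
|\Pr\{A(Y)=f(M)\}-\Pr\{\hat A=f(M)\}|\le\epsilon
\]
for all $f:\Lambda^n\to\{0,1\}^*$. It is $\epsilon$-entropically secure for a family of distributions if this holds for each member. The number $\epsilon$ is called the leakage.
\end{definition}

Ryabko combined the Dodis--Smith cipher with compression and randomisation. He obtained keys of length $2\log(1/\epsilon)+O(1)$ for a known source \cite{r1}, and $O(\log n)+2\log(1/\epsilon)$ for a stationary ergodic Markov chain with unknown statistics \cite{r2}. (Throughout, $\log=\log_2$.) For an arbitrary family $\cP$ his key length is
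\begin{equation}\label{sht}
\log\sum_x\sup_{\mu\in\cP}\mu(x)+2\log(1/\epsilon)+O(1),
\end{equation}
see \cite{r3}. The first term is the worst-case redundancy of universal coding. These papers give no matching lower bounds.

We ask whether the redundancy really has to be paid in key bits, and we allow the unknown statistics to change during the message. Fix an alphabet $\Lambda$ with $|\Lambda|\ge2$, a memory $m\ge0$ and a number $0<\gamma<1/|\Lambda|$. Put $W=\Lambda^{m+1}$. A \emph{table} is a vector $\theta\in[\gamma,1]^W$ with $\sum_{a\in\Lambda}\theta(ua)=1$ for all $u\in\Lambda^m$. A \emph{jump} of a sequence $(v_t)$ is an index $t$ with $v_t\ne v_{t+1}$.

\begin{definition}
The family $\cP(n,s)$ consists of the distributions $\mu$ on $\Lambda^n$ such that all conditional probabilities $\mu(x_t|x_1\dots x_{t-1})$, $1\le t\le n$, are at least $\gamma$, and
\[
\mu(x_t|x_1\dots x_{t-1})=\theta_t(x_{t-m}\dots x_t),\qquad t>m,
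\]
for some sequence of tables $\theta_1,\dots,\theta_n$ with at most $s$ jumps. The least key length of a cipher which is $\epsilon$-entropically secure for $\cP(n,s)$ is denoted by $k(n,s,\epsilon)$.
\end{definition}

Piecewise stationary sources are a classical model in universal coding \cite{me,wi}. For fixed $s$ the first term of (\ref{sht}) is of order $\log n$, and we know of no earlier cipher with a shorter key for this family. Put
\[
L=\begin{cases}\log\log n,&s=1,\\ \log(n/s),&s\ge2,\end{cases}
\qquad
\Phi=s\min\Bigl\{\frac{\sqrt L}{\epsilon},\,L\Bigr\}+\log\frac1\epsilon .
\]
Below, $c,C,C_0,C_1,\epsilon_0,n_0$ are positive constants which depend only on $\Lambda,m,\gamma$. The values of $c$ and $C$ may change from line to line. Our main result is the following.

\begin{theorem}\label{main}
(i) If $n\ge n_0$, $1\le s\le n/4$ and $2^{-n/2}\le\epsilon\le\epsilon_0$, then
\[
c\,\Phi\le k(n,s,\epsilon)\le C\,\Phi .
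\]
(ii) For any fixed $\epsilon\in(0,1)$ and $s\ge2$, as $n\to\infty$,
\[
k(n,1,\epsilon)=\Theta\bigl(\sqrt{\log\log n}\bigr),\qquad k(n,s,\epsilon)=\Theta\bigl(\sqrt{\log n}\bigr),
\]
where the implied constants may also depend on $\epsilon$ and $s$.
\end{theorem}

Thus the key can be much shorter than the redundancy, but a single change of the statistics already forces it to grow with $n$. For fixed $s\ge2$, and in the range of part (i), the length (\ref{sht}) has the optimal order exactly when $\epsilon=O(1/\sqrt{\log n})$. The dependence on the leakage is also unusual. In (\ref{sht}), halving $\epsilon$ costs two bits, whereas for $L^{-1/2}\le\epsilon\le\epsilon_0$ the optimal length is proportional to $1/\epsilon$.

The lower bounds hold for all ciphers and use only sources with independent letters. The restriction $\gamma>0$ is absent from \cite{r2}, so we claim no improvement for stationary chains with arbitrarily small transition probabilities. We show at the end of Section 4 that Theorem \ref{main} fails without this restriction.

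Our cipher sends in the clear a header which contains the Haar coefficients of the message statistics with \emph{bounded} noise. Given the header, the redundancy falls from $L$ to about $\sqrt L/\epsilon$ per change, and Ryabko's method is applied conditionally. The lower bound shows that a ciphertext with a short key lets Eve measure the evidence for a weak disturbance whose position Alice cannot find.

Several ingredients come from earlier work. Noisy Haar coefficients, with unbounded Laplace noise, were used for differential privacy by Xiao, Wang and Gehrke \cite{xwg}. Maximal correlation was used to measure secrecy in \cite{cal,leg}. The quantity $sL$, with its different forms for one and several jumps, is known as the minimax risk of estimating a step function \cite{ghz}, and the sources in our lower bound are the usual hard instances of change-point problems.

\section{Preliminaries}

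\subsection{Markov chains with changing statistics}

We assume throughout that $n\ge n_0$ and $1\le s\le n/4$. For sequences $u,v$ of $n$ vectors from $\mathbb R^W$ we use the Euclidean product $\langle u,v\rangle$ and norm $\|u\|$. For an interval $I$ and a partition $\cI$ of $\{1,\dots,n\}$ into intervals, put
\[
v(I)=\sum_{t\in I}v_t,\qquad \|v\|_\cI^2=\sum_{I\in\cI}\frac{|v(I)|^2}{|I|}.
\]
Then $\|v\|_\cI$ is the norm of the projection of $v$ onto the sequences which are constant on each $I\in\cI$. For every such sequence $u$,
\begin{equation}\label{cs}
|\langle u,v\rangle|\le\|u\|\,\|v\|_\cI .
\end{equation}

For $x\in\Lambda^n$ and $m<t\le n$, let $\nu_t(x)\in\mathbb R^W$ be the indicator vector of the word $x_{t-m}\dots x_t$. For other $t$ put $\nu_t(x)=0$. Let $\pi_t$ be the distribution of $m+1$ consecutive letters of the stationary chain with table $\theta_t$. It lies in the cube $\cB=[\gamma^{m+1},1]^W$, and $\theta_t=\vartheta(\pi_t)$, where
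\[
\vartheta(p)(ua)=p(ua)\Big/\sum_{b\in\Lambda}p(ub),\qquad p\in\cB .
\]
We write $x'\sim x$ if the two words differ in exactly one position. The following facts are of a standard kind \cite{cckr,crv}; a proof is in the Appendix.

\begin{lemma}\label{markov}
Let $M$ have a distribution $\mu\in\cP(n,s)$, and let $\xi=\nu(M)-\E\nu(M)$.

(a) For every real function $F$,
\[
\Var F(M)\le C\sum_x\mu(x)\sum_{x'\sim x}(F(x')-F(x))^2 .
\]

(b) $\Pr\{|\langle u,\xi\rangle|>r\|u\|\}\le2e^{-cr^2}$ for all $u$ and $r>0$.

(c) If $\theta_t$ is constant on an interval $I$, then $|(\E\nu(M)-\pi)(I)|\le C$.
\end{lemma}

\subsection{Entropically secure ciphers}

We recall the construction of \cite{r1,r2,r3}. Let $q$ be a positive distribution on a set of messages. Its Shannon--Fano--Elias code $\lambda$ is prefix-free and satisfies $|\lambda(x)|\le\log(1/q(x))+2$, see \cite{ct}. Take any $l$ which is at least $k$ and at least the length of every codeword. Let $\rho_\lambda(x)$ be $\lambda(x)$ extended to length $l$ by fair random bits. Identify $\{0,1\}^l$ with $GF(2^l)$, regard the keys as distinct elements of this field, and put
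\[
cipher_q(x,K)=(i,\ \rho_\lambda(x)\oplus iK),
\]
where $i$ is a uniformly random field element. We need the security of this cipher in the following form, which is also proved in the Appendix.

\begin{lemma}\label{pad}
Suppose that $\Pr\{M=x\}\le2^\Delta q(x)$ for all $x$. Let $U$ be uniform on $\{0,1\}^{2l}$ and independent of $M$. Then, for all $A$ and $f$,
\[
|\Pr\{A(cipher_q(M,K))=f(M)\}-\Pr\{A(U)=f(M)\}|\le2^{(\Delta+2-k)/2}.
\]
\end{lemma}

\section{The cipher}

\subsection{The randomised header}

Let $n'=2^{\lceil\log n\rceil}$. The Haar functions on $\{1,\dots,n'\}$ are the constant $1$ and, for every dyadic interval of length at least two, the function equal to $1$ on its left half, $-1$ on its right half and $0$ elsewhere. They form an orthogonal basis. Denote by $|h|$ the size of the support of $h$.

For an integer $b\ge1$ define a unit vector in $\ell^2(\mathbb Z)$ by
\[
\phi_b(u)=\frac{\max\{b-|u|,0\}}{\sqrt{(2b^3+b)/3}} .
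\]
Fix $R\ge1$. The \emph{header} $Z$ of a message $x$ has one integer coordinate for each pair $j=(h,w)$, where $h$ is a Haar function and $w\in W$:
\begin{equation}\label{header}
Z_j=\sum_th(t)\,\nu_t(x)(w)+\eta_j .
\end{equation}
Here the $\eta_j$ are independent, $\Pr\{\eta_j=u\}=\phi_{b_j}(u)^2$ and $b_j=\lceil R\sqrt{|h|}\,\rceil$. In particular, $|\eta_j|\le R\sqrt{|h|}$. Write $Q(z|x)=\Pr\{Z=z|M=x\}$ and $S_z=\{x:Q(z|x)>0\}$.

From a header $z$ one can compute the sequence $\tilde\nu$ given by
\[
\tilde\nu_t(w)=\sum_h z_{(h,w)}\,h(t)/|h|,\qquad 1\le t\le n.
\]

\begin{lemma}\label{acc}
For every $x\in S_z$ and every partition $\cI$ into intervals,
$\|\tilde\nu-\nu(x)\|_\cI\le CR\sqrt{|\cI|}$.
\end{lemma}

\begin{proof}
The $w$-th coordinate of $(\tilde\nu-\nu(x))(I)$ is $\sum_h\eta_{(h,w)}h(I)/|h|$. For each value of $|h|$, at most three functions have $h(I)\ne0$, and $|h(I)|\le\min\{|h|,|I|\}$. So the absolute value of this coordinate is at most
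\[
3R\sum_{i\ge0}\min\{2^{i/2},\,|I|\,2^{-i/2}\}\le CR\sqrt{|I|}.
\]
Square, divide by $|I|$, and sum over $w$ and $I$.
\end{proof}

The next lemma says that the maximal correlation between the header and the message is $O(1/R)$, whatever the length of the message.

\begin{lemma}\label{corr}
There is $C_0\ge1$ such that for all $R\ge C_0$, all $\mu\in\cP(n,s)$ and all real functions $g$,
\[
\Var\bigl(\E[g(Z)|M]\bigr)\le(C_0/R)^2\,\E g(Z)^2 .
\]
\end{lemma}

\begin{proof}
Consider the unit vectors $\psi_x(z)=\sqrt{Q(z|x)}$. We first show that, for every $x$ and all sufficiently large $R$,
\begin{align}
\langle\psi_x,\psi_{x'}\rangle&\ge1/2&&\text{if }x'\sim x,\label{overlap}\\
\sum_{x'\sim x}\langle\psi_{x'},v\rangle^2&\le CR^{-2}\|v\|^2&&\text{if }\langle\psi_x,v\rangle=0.\label{bessel}
\end{align}

Fix $x$. For $x'\sim x$, the vector $\psi_{x'}$ is the translate of $\psi_x$ by the integer vector $d(x')$ with coordinates
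\[
d_j(x')=\sum_th(t)\,(\nu_t(x')-\nu_t(x))(w),\qquad j=(h,w).
\]
Changing one letter affects at most $m+1$ consecutive vectors $\nu_t$. Hence $|d_j(x')|\le m+1$. For a given $x'$ and a given value of $|h|$, at most $C$ indices $j$ have $d_j(x')\ne0$. For a given $j$, at most $C|h|$ words $x'$ have $d_j(x')\ne0$. Finally, each $\nu_t$ is affected by at most $C$ words $x'$, so Parseval's identity for the Haar basis gives
\begin{equation}\label{pars}
\sum_j\frac1{|h|}\Bigl|\sum_{x'}a_{x'}d_j(x')\Bigr|^2
=\Bigl\|\sum_{x'}a_{x'}(\nu(x')-\nu(x))\Bigr\|^2\le C\sum_{x'}|a_{x'}|^2
\end{equation}
for any complex numbers $a_{x'}$.

Let $\hat\psi_x(\omega)=\sum_z\psi_x(z)e^{\mathrm i\langle z,\omega\rangle}$. Choose a random point $\omega$ of the torus with density $|\hat\psi_x|^2$ relative to the uniform distribution. Its coordinates are independent. Put $\zeta_j=1-e^{-\mathrm i\omega_j}$. The first and second differences of the function $\max\{b-|u|,0\}$ have squared norms $2b$ and $6$. By Plancherel's identity,
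\begin{equation}\label{mom}
\E|\zeta_j|^2\le\frac3{b_j^2}\le\frac3{R^2|h|},\qquad
\E|\zeta_j|^4\le\frac9{b_j^3}\le\frac9{R^3|h|^{3/2}} .
\end{equation}
We have $\langle\psi_x,\psi_{x'}\rangle=\prod_j\E\cos(d_j(x')\omega_j)$. Each factor is the inner product of two translates of $\phi_{b_j}$, so it lies in $[0,1]$, and it is at least $1-d_j(x')^2\E|\zeta_j|^2/2$. The product is therefore at least $1-CR^{-2}\sum_{i\ge0}2^{-i}$. This proves (\ref{overlap}).

To prove (\ref{bessel}), take real numbers $a_{x'}$ and put
\[
G=\sum_{x'}a_{x'}e^{\mathrm i\langle d(x'),\omega\rangle},\quad
B_j=\sum_{x'}a_{x'}e^{\mathrm i\langle d(x'),\omega\rangle}d_j(x'),\quad
D_j=\sum_{x'}|a_{x'}|\,d_j(x')^2 .
\]
The Efron--Stein inequality \cite{blm} states that $\E|G-\E G|^2\le\sum_j\E|G-G_j|^2$ whenever $G_j$ does not depend on $\omega_j$. We obtain $G_j$ from $G$ by setting $\omega_j=0$. Summing a geometric progression shows that $|1-e^{-\mathrm id\omega_j}-d\zeta_j|\le d^2|\zeta_j|^2$ for every integer $d$. Hence
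\[
|G-G_j|\le|\zeta_j||B_j|+|\zeta_j|^2D_j .
\]
Let $B_j'$ and $\zeta_j'$ be obtained by replacing $\omega_j$ with an independent copy. Then $|B_j-B_j'|\le(|\zeta_j|+|\zeta_j'|)D_j$. Moreover, $B_j'$ is independent of $\zeta_j$ and is distributed as $B_j$. It follows that
\[
\E|G-G_j|^2\le2\,\E|\zeta_j|^2\,\E|B_j|^2+18\,\E|\zeta_j|^4\,D_j^2 .
\]
By (\ref{mom}), and (\ref{pars}) applied for each $\omega$, the first terms sum to at most $CR^{-2}\sum a_{x'}^2$. By the Cauchy--Schwarz inequality, $D_j^2\le C|h|\sum_{x':d_j(x')\ne0}a_{x'}^2$. So the second terms sum to at most $CR^{-3}\sum_{i\ge0}2^{-i/2}\sum a_{x'}^2$. Using Plancherel's identity again,
\[
\Bigl\|\sum_{x'}a_{x'}\psi_{x'}-(\E G)\psi_x\Bigr\|^2=\E|G-\E G|^2\le CR^{-2}\sum_{x'}a_{x'}^2 .
\]
Choose $a_{x'}=\langle\psi_{x'},v\rangle$ and take the inner product of the vector on the left with $v$. This gives (\ref{bessel}).

Now put $F(x)=\E[g(Z)|M=x]$ and $v_x=(g-F(x))\psi_x$. Then $\langle\psi_x,v_x\rangle=0$, $\|v_x\|^2\le\E[g(Z)^2|M=x]$, and
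\[
(F(x')-F(x))\,\langle\psi_x,\psi_{x'}\rangle=\langle\psi_{x'},v_x\rangle-\langle\psi_x,v_{x'}\rangle .
\]
For $x'\sim x$, inequality (\ref{overlap}) gives $(F(x')-F(x))^2\le8\langle\psi_{x'},v_x\rangle^2+8\langle\psi_x,v_{x'}\rangle^2$, and we also have $\mu(x)\le\gamma^{-m-1}\mu(x')$. So Lemma \ref{markov}(a) and (\ref{bessel}) yield
\[
\Var F(M)\le C\sum_x\mu(x)\sum_{x'\sim x}\langle\psi_{x'},v_x\rangle^2\le CR^{-2}\,\E g(Z)^2 .\qedhere
\]
\end{proof}

\subsection{Universal coding given the header}

Let $0<\epsilon<1$, and from now on put $R=\lceil3C_0/\epsilon\rceil$. Among the sequences with values in $\cB$ and at most $s$ jumps, let $\hat\pi$ be one closest to $\tilde\nu$. Ties are broken by a fixed rule, so $\hat\pi$ is a function of the header.

\begin{lemma}\label{est}
For every $\mu\in\cP(n,s)$, with probability at least $1-\epsilon/3$,
\[
\|\hat\pi-\pi\|\le\delta,\qquad\text{where }\ \delta=C\sqrt s\,(R+\sqrt L)\ge1 .
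\]
\end{lemma}

\begin{proof}
Let $\cI$ be the partition generated by the jumps of $\pi$ and $\hat\pi$, so that $|\cI|\le2s+1$. From $\|\tilde\nu-\hat\pi\|\le\|\tilde\nu-\pi\|$ we get $\|\hat\pi-\pi\|^2\le2\langle\hat\pi-\pi,\tilde\nu-\pi\rangle$. By (\ref{cs}) and Lemmas \ref{acc} and \ref{markov}(c),
\[
\|\hat\pi-\pi\|\le2\|\tilde\nu-\pi\|_\cI\le CR\sqrt s+2\|\xi\|_\cI .
\]
Since $\log(1/\epsilon)\le R^2$, it suffices to show that $\|\xi\|_\cI^2\le C(sL+\log(1/\epsilon))$ with probability at least $1-\epsilon/3$.

Let $s\ge2$. There are at most $(en/2s)^{2s}\le2^{CsL}$ possible partitions. For each of them, take a $1/2$-net of the unit sphere in the space of sequences constant on its intervals, with at most $5^{|W|(2s+1)}$ points. Then $\|\xi\|_\cI\le2\max\langle u,\xi\rangle$, where $u$ ranges over the net. Lemma \ref{markov}(b) and the union bound give the claim.

Let $s=1$, and let $\tau$ be the jump of $\pi$, with $\tau=n$ if there is none. Only one cut of $\cI$ is random. So each interval of $\cI$ has one of the forms $(0,\ell]$, $(\tau-\ell,\tau]$, $(\tau,\tau+\ell]$, $(n-\ell,n]$. We treat the third form; the others are alike. Put $T=L+\log(1/\epsilon)+4$. For $0\le i\le j\le\log n$ and $0\le r<2^{j+1-i}$, consider the interval $I=(\tau+r2^i,\tau+(r+1)2^i]$ if it lies in $[1,n]$. By Lemma \ref{markov}(b),
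\[
|\xi(I)|\le C2^{i/2}\sqrt{T+j-i}
\]
except with probability $4^{-T-(j-i)}$. These probabilities sum to at most $4(1+\log n)4^{-T}\le\epsilon/12$. If $2^j\le\ell<2^{j+1}$, then $(\tau,\tau+\ell]$ is a disjoint union of such intervals, at most one for each $i\le j$. Hence $|\xi((\tau,\tau+\ell])|\le C\sqrt{\ell T}$ for all $\ell$ simultaneously, as required.
\end{proof}

For a sequence $\sigma$ with values in $\cB$, define
\[
\mu_\sigma(x)=|\Lambda|^{-m}\prod_{t>m}\vartheta(\sigma_t)(x_{t-m}\dots x_t),\qquad
q_{\sigma,z}(x)=\frac{\mu_\sigma(x)Q(z|x)}{\sum_{x'}\mu_\sigma(x')Q(z|x')}.
\]
Write $\mu(x|z)=\Pr\{M=x|Z=z\}$. The next lemma uses the boundedness of the noise. It shows that, given the header, the cost of coding with wrong statistics is at most linear in the error.

\begin{lemma}\label{dom}
If $\sigma$ has at most $4s$ jumps, then for all $z$ and $x\in S_z$,
\[
\log\frac{\mu(x|z)}{q_{\sigma,z}(x)}\le C\bigl(1+R\sqrt s\,\|\sigma-\pi\|\bigr).
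\]
\end{lemma}

\begin{proof}
Put $u_t=\log\vartheta(\pi_t)-\log\vartheta(\sigma_t)$, coordinatewise. The map $\log\vartheta$ is Lipschitz on $\cB$, and the first $m$ letters contribute a bounded factor. Therefore
\begin{equation}\label{llr}
\Bigl|\log\frac{\mu(x)}{\mu_\sigma(x)}-\langle u,\nu(x)\rangle\Bigr|\le C,\qquad |u_t|\le C|\sigma_t-\pi_t| .
\end{equation}
The sequence $u$ has at most $5s$ jumps. For $x,x'\in S_z$, inequality (\ref{cs}) and Lemma \ref{acc} give $|\langle u,\nu(x)-\nu(x')\rangle|\le CR\sqrt s\,\|u\|$. So the oscillation of $\log(\mu/\mu_\sigma)$ on $S_z$ obeys the stated bound. On $S_z$ the ratio $\mu(\cdot|z)/q_{\sigma,z}$ is proportional to $\mu/\mu_\sigma$, and it is at most $1$ at some point.
\end{proof}

We now choose a coding distribution $q_z$ which is positive on $S_z$ and does not depend on $\mu$. It will have the following property, with a number $\Delta\le C\Phi$: for every $\mu\in\cP(n,s)$,
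\begin{equation}\label{good}
\Pr\{\mu(x|Z)\le2^\Delta q_Z(x)\text{ for all }x\}\ge1-\epsilon/3 .
\end{equation}

\emph{Case 1: $\epsilon\ge L^{-1/2}$.} Take $q_z=q_{\hat\pi,z}$. Lemmas \ref{est} and \ref{dom} give (\ref{good}) with $\Delta\le CsR(R+\sqrt L)\le Cs\sqrt L/\epsilon$.

\emph{Case 2: $\epsilon<L^{-1/2}$ and $s=1$.} Let $\hat\tau$ be the jump of $\hat\pi$, or $n$ if there is none. If $\|\hat\pi-\pi\|\le\delta$, then $\pi-\hat\pi$ is a sum of at most three terms $v\mathbf 1_I/\sqrt{|I|}$, where $v\in\mathbb R^W$, $|v|\le\delta$, and $I$ has an end in $\{0,\hat\tau,n\}$.

Put $\beta=(R\delta)^{-2}$. Keeping this end fixed, shorten $I$ to the longest interval $I'$ whose length has the form $\lceil(1+\beta)^j\rceil$, $j\ge0$. Then
\[
\bigl\|\mathbf 1_I/\sqrt{|I|}-\mathbf 1_{I'}/\sqrt{|I'|}\bigr\|^2\le2-2(1+\beta)^{-1/2}\le\beta .
\]
Round the coordinates of $v$ towards zero to multiples of $1/R$, obtaining $v'$. Add the terms $v'\mathbf 1_{I'}/\sqrt{|I'|}$ to $\hat\pi$ and project each value onto $\cB$. The resulting sequence $\sigma$ has at most four jumps and satisfies $\|\sigma-\pi\|\le C/R$.

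The sequences which can arise in this way form a list which depends only on $z$ and has at most $(C(R\delta)^{|W|+2}\log n)^3$ members. Let $q_z$ be the average of $q_{\sigma,z}$ over this list. Lemmas \ref{est} and \ref{dom} give (\ref{good}) with $\Delta\le C(L+\log(1/\epsilon))$.

\emph{Case 3: $\epsilon<L^{-1/2}$ and $s\ge2$.} Here ordinary universal coding suffices, as in \cite{r3}, and we let the header be empty. Let $q$ be the average of $\mu_\sigma$ over all $\sigma$ with at most $s$ jumps and with values in a grid of mesh $s/n$ in $\cB$. There are at most $\binom ns(n/s+2)^{|W|(s+1)}\le2^{CsL}$ such sequences. By (\ref{llr}), rounding $\pi$ to the grid gives a $\sigma$ with $\mu\le2^{Cs}\mu_\sigma$. So (\ref{good}) holds with $\Delta\le CsL$.

\subsection{Description of the cipher}

{\bf Parameters:} $\Lambda$, $m$, $\gamma$, the length $n$, the number of changes $s$ and the leakage $\epsilon$. The key has $k=\lceil\Delta+2+2\log(3/\epsilon)\rceil$ bits.

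{\bf Input:} a message $x\in\Lambda^n$.

{\bf 1st step:} Generate the header $z$ by (\ref{header}), or leave it empty in Case 3.

{\bf 2nd step:} Find the distribution $q_z$.

{\bf 3rd step:} Compute $cipher_{q_z}(x,K)$, using the same length $l$ for all headers.

{\bf Output:} the pair $(z,\,cipher_{q_z}(x,K))$.

\medskip
Bob finds $q_z$ from the header, removes the mask $iK$, and reads the codeword at the beginning of the result. Since $x\in S_z$ always holds, every message is decrypted correctly.

\begin{theorem}\label{upper}
For $n\ge n_0$, $1\le s\le n/4$ and $0<\epsilon<1$, this cipher is $\epsilon$-entropically secure for $\cP(n,s)$, and $k\le C\Phi$.
\end{theorem}

\begin{proof}
The bound on $k$ follows from $\Delta\le C\Phi$. Fix $\mu$ and $A$. Put $\hat A=A(Z',U)$, where $Z'$ is distributed as $Z$, the word $U$ is uniform on $\{0,1\}^{2l}$, and $Z'$, $U$, $(M,Z)$ are independent.

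Apply Lemma \ref{pad} conditionally on each header for which the event in (\ref{good}) holds. The other headers have total probability at most $\epsilon/3$. Thus, for every $f$,
\[
|\Pr\{A(Y)=f(M)\}-\Pr\{A(Z,U)=f(M)\}|\le2\epsilon/3 .
\]
In Case 3 this finishes the proof. Otherwise put $g_v(z)=\Pr\{A(z,U)=v\}$, so that $\sum_vg_v^2\le1$. By Lemma \ref{corr} and the Cauchy--Schwarz inequality,
\begin{align*}
|\Pr\{A(Z,U)=f(M)\}-\Pr\{\hat A=f(M)\}|
&=\Bigl|\sum_v\operatorname{Cov}\bigl(g_v(Z),\mathbf 1_{f(M)=v}\bigr)\Bigr|\\
&\le\frac{C_0}R\sum_v\sqrt{\E g_v(Z)^2\,\Pr\{f(M)=v\}}\le\frac\epsilon3 .
\end{align*}
Adding the two bounds completes the proof.
\end{proof}

In Case 1, which covers every fixed $\epsilon$ for large $n$, the cipher has polynomial complexity. We may decrease $\gamma$ to a rational number. The noise can be sampled exactly in expected polynomial time. The best constant on an interval is the average of $\tilde\nu$ projected onto $\cB$, so $\hat\pi$ is found by dynamic programming. The weights $\mu_{\hat\pi}(x)Q(z|x)$ have a common denominator with polynomially many digits, so $l$ can be taken polynomial in $n$.

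To encode and decode, it remains to sum these weights over all $x$ with a given prefix. For a dyadic interval $I$, fix the $m$ letters before $I$, the last $m$ letters up to its right end, and the count vector $\nu(x)(I)$. Store the sum, over the consistent letters in $I$, of the product of the transition probabilities in $I$ and the noise probabilities of the Haar functions supported in $I$. Each interval has polynomially many entries, and they are computed from the entries of its two halves. The degree of the polynomial depends on $|\Lambda|$ and $m$.

\section{The lower bound}

\subsection{Sources with hidden bursts}

Let $SD$ denote statistical distance, that is, half of the $\ell^1$ distance. The following lemma is a local version of the passage from entropic security to indistinguishability in \cite{ds}.

\begin{lemma}\label{chain}
Let a cipher be $\epsilon$-entropically secure for $\mu_0,\dots,\mu_r$, where $r\ge1$ and $SD(\mu_{i-1},\mu_i)\le1/2$ for all $i$. Then the distributions of $Y$ under $\mu_0$ and $\mu_r$ are at statistical distance at most $6r\epsilon$.
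\end{lemma}

\begin{proof}
Let $A$ be the indicator of a set of ciphertexts, and let $F(x)=\Pr\{A(Y)=1|M=x\}$. Let $\hat A_i$ be given by Definition \ref{def} for $\mu_i$, and put $\beta_i=\Pr\{\hat A_i=1\}$. For the predicate $f=\mathbf 1_{F>\beta_i}$ we have, under $\mu_i$,
\[
\epsilon\ge\Pr\{A(Y)=f(M)\}-\Pr\{\hat A_i=f(M)\}\ge\E_{\mu_i}|F-\beta_i| .
\]
Since $\sum_x\min\{\mu_{i-1}(x),\mu_i(x)\}\ge1/2$, it follows that $|\beta_i-\beta_{i-1}|\le4\epsilon$. Hence $|\E_{\mu_0}F-\E_{\mu_r}F|\le(4r+2)\epsilon$.
\end{proof}

Fix a function $\kappa:\Lambda\to\mathbb R$ with mean $0$ and variance $1$ under the uniform distribution. A \emph{burst of strength $b$ on the interval $I$} multiplies the uniform distribution by the density
\[
\Gamma_{I,b}(x)=\prod_{t\in I}\bigl(1+b\,\kappa(x_t)/\sqrt{|I|}\bigr).
\]
We use $d$ disjoint blocks of positions. Each block has $N$ possible intervals $I_1,\dots,I_N$ for a burst.
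\begin{itemize}
\item If $s=1$, then $d=1$, $N=\lfloor(\log n)/3\rfloor$ and $I_j=[1,4^jN]$.
\item If $s\ge2$, then $d=\lfloor s/2\rfloor$ and $N=\lfloor\sqrt{n/d}\rfloor$. Each block consists of $N$ disjoint intervals of length $N$.
\end{itemize}
In both cases
\begin{equation}\label{int}
|I_j|\ge N,\qquad |I_i\cap I_j|\le2^{-|i-j|}\sqrt{|I_i||I_j|}.
\end{equation}

Put $a=\sqrt{(\ln N)/2}$, and assume that $L\ge L_0$ for a large constant $L_0$. Then $c\sqrt L\le a\le C\sqrt L$ and $a\max|\kappa|/\sqrt N\le\min\{1/2,1-\gamma|\Lambda|\}$. So every source with one burst of strength in $[0,a]$ in each block belongs to $\cP(n,s)$. We need three facts about a single block, for strengths in $[0,a]$.

\medskip
(B1) \emph{Two bursts on the same interval whose strengths differ by $1/2$ are at statistical distance at most $1/2$.} The $\chi^2$-divergence per letter is at most $2\cdot(1/2)^2/|I|$. So the total relative entropy is at most $1/2$ nat, and Pinsker's inequality applies.

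\medskip
(B2) \emph{Under a burst of strength $b$ on $I=I_j$, the variable $\ln\Gamma_{I,b}(M)$ has mean $b^2/2+O(a^3/\sqrt N)$ and variance $b^2(1+O(a/\sqrt N))$.} Indeed, put $\alpha=b/\sqrt{|I|}$. By Taylor's formula, each of the $|I|$ independent terms $\ln(1+\alpha\kappa(M_t))$ has mean $\alpha^2/2+O(\alpha^3)$ and variance $\alpha^2+O(\alpha^3)$.

\medskip
(B3) \emph{Let $J$ be uniform on $\{1,\dots,N\}$, let $M$ have a burst of strength $a$ on $I_J$, and put $\bar\Gamma=N^{-1}\sum_j\Gamma_{I_j,a}$. Then $\E\bar\Gamma(M)\le3$ and $\E[1/\bar\Gamma(M)]=1$.} The equality holds because $\bar\Gamma$ is the density of $M$. For the same reason, $\E\bar\Gamma(M)$ is the mean of $\bar\Gamma^2$ under the uniform distribution. By (\ref{int}), this mean is at most
\[
\frac1{N^2}\sum_{i,j}\exp(a^22^{-|i-j|})\le e+\frac{(2\log(a^2)+1)\,e^{a^2}}N\le3 .
\]

\subsection{The length of the key}

\begin{theorem}\label{lower}
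If $n\ge n_0$, $1\le s\le n/4$ and $2^{-n/2}\le\epsilon\le\epsilon_0$, then every cipher which is $\epsilon$-entropically secure for $\cP(n,s)$ has key length $k\ge c\,\Phi$.
\end{theorem}

\begin{proof}
First suppose that $L\ge L_0$. Let $J=(J_1,\dots,J_d)$ be uniform on $\{1,\dots,N\}^d$, and let $M$ have a burst of strength $a$ on interval number $J_i$ of block $i$, for every $i$. Write $p(\cdot|\cdot)$ for conditional probabilities in this experiment, and put
\[
u_i=\ln\bigl(Np(J_i|M)\bigr),\qquad v_i=\ln\bigl(Np(J_i|Y,J_{<i})\bigr).
\]
Given $M$, the variables $J_1,\dots,J_d,Y$ are independent. Given $Y$, there are at most $2^k$ possible messages. Measuring information in nats, we obtain
\begin{equation}\label{info}
k\ln2\ge H(M|Y)\ge I(J;M|Y)=\sum_iI(J_i;M|Y,J_{<i})=\sum_i\E(u_i-v_i).
\end{equation}
Averaging over $J_i$ for given $(M,Y,J_{<i})$ also shows that
\begin{equation}\label{one}
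\E e^{v_i-u_i}=1 .
\end{equation}

Fix $i$, and use the notation of (B1)--(B3) for block $i$. By Bayes' formula, $u_i=\ln\Gamma_{I_{J_i},a}(M)-\ln\bar\Gamma(M)$. Apply Chebyshev's inequality to (B2) and Markov's inequality to (B3). For a large constant $C_1$ they give
\begin{equation}\label{ubig}
\Pr\{u_i\ge a^2/2-C_1a\}\ge0.9 .
\end{equation}

We now show that the ciphertext carries noticeably less evidence about $J_i$. Put
\[
r=\lfloor\min\{1/(20\epsilon),a\}\rfloor,\qquad b=a-r/2,\qquad T=b^2/2+C_1a .
\]
Consider the list
\[
\cL(y,j_{<i})=\{j:\ N\Pr\{J_i=j\,|\,Y=y,J_{<i}=j_{<i}\}>e^T\}.
\]
It has at most $Ne^{-T}$ elements. Let $(M',Y')$ and $(M'',Y'')$ be generated like $(M,Y)$, except that burst $i$ has strength $b$ and $0$, respectively. Then $J_i$ is independent of $(Y'',J_{<i})$, so $\Pr\{J_i\in\cL(Y'',J_{<i})\}\le e^{-T}$. The density of $(J,M',Y')$ relative to $(J,M'',Y'')$ is $\Gamma_{I_{J_i},b}$. Hence, by (B2) and for large $C_1$,
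\[
\Pr\{J_i\in\cL(Y',J_{<i})\}\le\Pr\{\ln\Gamma_{I_{J_i},b}(M')>T-3\}+e^{T-3}e^{-T}\le0.1 .
\]
For each value of $J$, fact (B1) and Lemma \ref{chain} show that the conditional distributions of $Y$ and $Y'$ are at distance at most $6r\epsilon\le0.3$. Therefore
\begin{equation}\label{vsmall}
\Pr\{v_i>T\}=\Pr\{J_i\in\cL(Y,J_{<i})\}\le0.4 .
\end{equation}

Choose $\epsilon_0$ and $L_0$ so that $r\ge\max\{16C_1,32\}$. By (\ref{ubig}) and (\ref{vsmall}), with probability at least $1/2$,
\[
u_i-v_i\ge(a^2-b^2)/2-2C_1a\ge ar/4-2C_1a\ge ar/8 .
\]
By (\ref{one}), the negative part of $u_i-v_i$ has mean at most $1$. Hence $\E(u_i-v_i)\ge ar/16-1\ge ar/32$, and (\ref{info}) gives
\begin{equation}\label{first}
k\ge dar/32\ge cs\min\{\sqrt L/\epsilon,L\}.
\end{equation}

If $L<L_0$ and $n$ is large, then $s\ge s'=\lfloor n2^{-L_0}\rfloor\ge2$. Applying (\ref{first}) to the smaller family $\cP(n,s')$ gives $k\ge cn\ge csL$. So the last bound in (\ref{first}) holds in this case too.

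It remains to obtain the term $\log(1/\epsilon)$; related bounds appear in \cite{ds,leg}. Let $M$ be uniform on $\Lambda^n$, and choose $f:\Lambda^n\to\{0,1\}$ uniformly at random. Let Eve decrypt with the all-zero key and apply $f$ to the result, taking an arbitrary message if decryption fails. Averaged over $f$, her success probability is at least $1/2+2^{-k-1}$. A guess independent of $M$ succeeds with probability at most $1/2+|\Pr\{f(M)=1\}-1/2|$, whose average is at most $1/2+|\Lambda|^{-n/2}/2$. Thus $2^{-k}\le2\epsilon+2^{-n/2}\le3\epsilon$. Together with (\ref{first}), this proves the theorem.
\end{proof}

Theorems \ref{upper} and \ref{lower} give part (i) of Theorem \ref{main}. Part (ii) follows from Theorem \ref{upper} and the next result, which says that a key of length $o(\sqrt L)$ leads to leakage tending to $1$.

\begin{theorem}\label{strong}
For fixed $s\ge1$ and $\epsilon\in(0,1)$, \ $\liminf_{n\to\infty}k(n,s,\epsilon)/\sqrt L>0$.
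\end{theorem}

\begin{proof}
It suffices to treat $s=1$ and $s=2$, so that $d=1$. Suppose that there are $\epsilon$-entropically secure ciphers with $k=o(a)$ for a sequence of values of $n$. We use the preceding notation without the index $i$. We have
\[
\E e^{u-v}=\E\frac{p(M|J,Y)}{p(M|Y)}\le\E\frac1{p(M|Y)}\le2^k .
\]
Together with (\ref{one}), (B3) and Markov's inequality, this shows that $(v-\ln\Gamma_{I_J,a}(M))/a\to0$ in probability. Hence we can choose $j=j(n)$ so that the same holds conditionally on $J=j$.

Take the source with a burst of strength $a$ on $I_j$. For this source, $v$ is a function of the ciphertext, and $X=(\ln\Gamma_{I_j,a}(M)-a^2/2)/a$ is a function of the message. By (B2) and the central limit theorem, $X$ is asymptotically standard normal; its centred summands are uniformly $O(N^{-1/2})$.

Divide the line into $t$ intervals of equal normal probability, where $1-1/t>\epsilon$. Let $f(M)$ be the number of the interval containing $X$, and let $A(Y)$ be the number of the interval containing $(v-a^2/2)/a$. Then $\Pr\{A(Y)=f(M)\}\to1$, while every $\hat A$ succeeds with probability at most $1/t+o(1)$. This contradicts Definition \ref{def}.
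\end{proof}

We finish with two remarks on the assumptions.

First, the ciphers of \cite{r2,r3} are also indistinguishable: for all sources in the family, the ciphertext distribution is close to one distribution $G$. Even distance $1/2$ from $G$ forces $k\ge\frac12\log n-C$. Indeed, by Chebyshev's inequality for the frequency of a letter, $\cP(n,s)$ contains $c\sqrt n$ i.i.d.\ sources which give probability at least $3/4$ to pairwise disjoint sets. For each of these sets, the event that some key decrypts $Y$ into it has $G$-probability at least $1/4$. A ciphertext lies in at most $2^k$ of these events, so $2^k\ge c\sqrt n/4$. Hence the lengths in Theorem \ref{main}(ii) cannot be reached through indistinguishability. This does not conflict with the equivalence in \cite{ds}, which concerns the family of all distributions of a given min-entropy.

Second, let $\gamma=0$, $s\ge2$ and $0,1\in\Lambda$. Consider the source which emits only zeros, and the $n$ sources which differ from it by a fair bit in one position $t$. Apply Lemma \ref{chain} with $r=1$. For each $t$, with probability at least $1/2-6\epsilon$, some key decrypts the ciphertext of the zero word to the word with a single $1$ in position $t$. Thus $2^k\ge n(1/2-6\epsilon)$. So for small fixed $\epsilon$ a logarithmic key is necessary, and the assumption $\gamma>0$ cannot be dropped from Theorem \ref{main}.

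\section{Appendix}

\subsection{Markov chains: proof of Lemma \ref{markov}}

We use the method of martingales and coupling \cite{cckr,crv}. Fix a letter $a_0$, and generate $M$ from independent variables $U_1,\dots,U_n$ uniform on $[0,1]$. If $U_t\le\gamma$, put $M_t=a_0$ and call step $t$ \emph{forced}. Otherwise use $U_t$ to draw $M_t$ from the rest of its conditional distribution.

For $v\ge t$, let $B_{t,v}$ be the event that there are no $m+1$ consecutive forced steps in $(t,v]$. It is independent of $U_1,\dots,U_t$, and $\Pr(B_{t,v})\le C\varrho^{v-t}$ for a constant $\varrho<1$. Outside $B_{t,v}$, two runs which use the same $U_{t+1},U_{t+2},\dots$ agree in all positions from $v-m$ onwards.

To prove (c), discard the at most $m$ positions $t\le m$. On the rest of $I$, couple $M$ in this way with the stationary chain having the same table. This bounds $|\E\nu_v(M)-\pi_v|$ by the terms of a convergent geometric series, and (c) follows.

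Let $M'$ be the run in which $U_t$ is replaced by an independent copy $U_t'$. The martingale differences of $F(M)$ are
\[
X_t=\E[F(M)-F(M')\,|\,U_1,\dots,U_t].
\]
For $F(x)=\langle u,\nu(x)\rangle$ we have $|X_t|\le C\sum_{v\ge t}\varrho^{v-t}|u_v|$. By Young's convolution inequality, the squares of these bounds sum to at most $C\|u\|^2$. Azuma's inequality gives (b).

For (a), let $H_v$ consist of the first $v$ letters of $M$ followed by the last $n-v$ letters of $M'$. Then $H_{t-1}=M'$ and $H_n=M$. The words $H_{v-1}$ and $H_v$ can differ only in position $v$, and they coincide outside $B_{t,v}$. Given $U_1,\dots,U_v,U_t'$, the tail of $H_v$ has the distribution
\[
\mu(\cdot\,|M_1'\dots M_v')\le\gamma^{-m}\mu(\cdot\,|M_1\dots M_v).
\]
Hence $\Pr\{H_v=x\}\le\gamma^{-m}\mu(x)$.

Let $G_v(x)$ be the largest change of $F$ caused by changing letter $v$ of $x$. Then
\[
|X_t|\le\sum_{v\ge t}\E[\mathbf 1_{B_{t,v}}G_v(H_v)\,|\,U_1,\dots,U_t].
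\]
The conditional Cauchy--Schwarz inequality and the triangle inequality in $L^2$ give
\[
(\E X_t^2)^{1/2}\le C\sum_{v\ge t}\varrho^{(v-t)/2}\bigl(\E G_v(M)^2\bigr)^{1/2}.
\]
By Young's inequality again, $\Var F(M)=\sum_t\E X_t^2\le C\sum_v\E G_v(M)^2$, which implies (a). \qed

\subsection{Entropically secure ciphers: proof of Lemma \ref{pad}}

This is the usual Fourier analysis of a short-key mask, cf.\ \cite{rw,ds}. Means, norms and Fourier coefficients are taken with respect to uniform distributions. Put
\[
p_v(w)=2^l\Pr\{\rho_\lambda(M)=w,\ f(M)=v\},\qquad \alpha_v(i,w)=\Pr\{A(i,w)=v\},
\]
and $\beta_v(w)=\E_{i,K}\,\alpha_v(i,w\oplus iK)$. The difference to be estimated equals $\sum_v\langle p_v,\beta_v-\E\alpha_v\rangle$. The code is prefix-free, so $p_v\le2^{\Delta+2}$ and $\|p_v\|^2\le2^{\Delta+2}\Pr\{f(M)=v\}$.

For a nontrivial additive character $\chi$, put $b_i(\chi)=\E_K\chi(iK)$. Then $\E_i\,b_i(\chi)^2$ is the probability that two independent keys coincide, which is $2^{-k}$. Since $\hat\beta_v(\chi)=\E_i[b_i(\chi)\hat\alpha_v(i,\chi)]$, the Cauchy--Schwarz inequality and Parseval's identity give
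\[
\|\beta_v-\E\alpha_v\|^2\le2^{-k}\E\alpha_v^2\le2^{-k}\E\alpha_v .
\]
So the absolute value of the difference is at most
\[
2^{(\Delta+2-k)/2}\sum_v\sqrt{\Pr\{f(M)=v\}\,\E\alpha_v}\le2^{(\Delta+2-k)/2},
\]
because $\sum_v\alpha_v=1$. \qed

\begin{thebibliography}{99}

\bibitem{sh} C. E. Shannon. Communication theory of secrecy systems. \emph{Bell Syst. Tech. J.} 28 (1949), 656--715.

\bibitem{rw} A. Russell, H. Wang. How to fool an unbounded adversary with a short key. \emph{IEEE Trans. Inform. Theory} 52 (2006), 1130--1140.

\bibitem{ds} Y. Dodis, A. Smith. Entropic security and the encryption of high entropy messages. \emph{Theory of Cryptography Conference}, 2005, 556--577.

\bibitem{r1} B. Ryabko. Using data compression and randomization to build an unconditionally secure short key cipher. arXiv:2112.10173, 2021.

\bibitem{r2} B. Ryabko. Entropically secure cipher for messages generated by Markov chains with unknown statistics. arXiv:2205.03890, 2022. See also: Unconditionally secure short key ciphers based on data compression and randomization. \emph{Des. Codes Cryptogr.} 91 (2023), 2201--2212.

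\bibitem{r3} B. Ryabko. Unconditionally secure ciphers with a short key for a source with unknown statistics. \emph{Entropy} 25 (2023), 1406.

\bibitem{me} N. Merhav. On the minimum description length principle for sources with piecewise constant parameters. \emph{IEEE Trans. Inform. Theory} 39 (1993), 1962--1967.

\bibitem{wi} F. M. J. Willems. Coding for a binary independent piecewise-identically-distributed source. \emph{IEEE Trans. Inform. Theory} 42 (1996), 2210--2217.

\bibitem{xwg} X. Xiao, G. Wang, J. Gehrke. Differential privacy via wavelet transforms. arXiv:0909.5530, 2009.

\bibitem{cal} F. P. Calmon, M. M\'edard, M. Varia, K. R. Duffy, M. M. Christiansen, L. M. Zeger. Hiding symbols and functions: new metrics and constructions for information-theoretic security. arXiv:1503.08513, 2015.

\bibitem{leg} C. T. Li, A. El Gamal. Maximal correlation secrecy. \emph{IEEE Trans. Inform. Theory} 64 (2018), 3916--3926.

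\bibitem{ghz} C. Gao, F. Han, C.-H. Zhang. On estimation of isotonic piecewise constant signals. \emph{Ann. Statist.} 48 (2020), 629--654.

\bibitem{cckr} J.-R. Chazottes, P. Collet, C. K\"ulske, F. Redig. Concentration inequalities for random fields via coupling. \emph{Probab. Theory Related Fields} 137 (2007), 201--225.

\bibitem{crv} J.-R. Chazottes, F. Redig, F. V\"ollering. The Poincar\'e inequality for Markov random fields proved via disagreement percolation. \emph{Indag. Math.} 22 (2011), 149--164.

\bibitem{ct} T. M. Cover, J. A. Thomas. \emph{Elements of Information Theory}. Wiley, 2006.

\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\end{thebibliography}
\end{document}
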